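# γ-FlowBoost: Optimizing Light Response Time Tails without Reordering Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The γ-CounterBoost policy of Charlet and Van Houdt uses job types only and serves the jobs of each type in arrival order. Policies that exploit individual job sizes have better tails, but give up this order, which many systems must keep. We determine the best response time tail that is possible when it is kept.

We consider one server fed by $d\ge2$ independent light-tailed Markovian flows. Within a flow, arrivals may be bursty and sizes may be correlated and known, partly known or unknown. We assume a mixing condition and that conditional mean sizes are bounded away from zero. We introduce γ-FlowBoost, in which the boost of a job depends on its neighbors in the flow. We prove that it minimizes the prefactor of the tail among all non-preemptive order-preserving policies, and among the preemptive ones if sizes are known. The optimal prefactor is a product with one factor per flow, and the per-flow prefactors obey a tight multiplicative conservation law. In the M/G/1 case, size information improves on type-based γ-Boost by at most a factor $d$, which is sharp. As the load $\lambda$ tends to one, its relative gain over γ-CounterBoost is $(a+o(1))(1-\lambda)^{2/3}$ for an explicit $a$.

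## 1. Introduction

In a light-tailed single server queue, First Come First Served (FCFS) has a response time tail $P[R>t]\sim c\,e^{-\gamma t}$ with the best possible decay rate $\gamma$ [5]. The Nudge policy [10] showed that the *prefactor* $c$ can be lowered. For the M/G/1 queue, the smallest prefactor was then found by Yu and Scully [18] for known sizes, and by Harlev, Yu and Scully [11] for unknown sizes. The γ-Boost policy of [18] serves jobs in order of arrival time minus a boost, where smaller jobs get larger boosts.

Charlet and Van Houdt [6,7] asked how much of this gain is available to a scheduler that sees only job types. In [7] they introduced γ-CounterBoost and proved that it is optimal among policies whose counter boosts may depend on a finite *context* of neighboring types. Context is thus useless in their model. They also showed that in heavy traffic γ-CounterBoost multiplies the FCFS prefactor by $\prod_i E[S_i]^{-p_iE[S_i]}$. Here $p_i$ and $S_i$ are the probability and size of a type-$i$ job, and the mean size is one.

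### Types as Flows

In applications a type is often a *flow*: the packets of a connection, the writes to a partition, or the commands of a client. This has two consequences. The jobs of a flow must be served in order, and their sizes and arrival times are usually dependent.

Type-based γ-Boost and γ-CounterBoost respect the order, but ignore all size differences within a flow. The optimal policies of [11,18] reorder freely and assume independent jobs. Neither approach identifies the best policy for flows, because context now matters. A large job deserves a larger boost when small jobs are stuck behind it, and the sizes of completed jobs predict those of the next ones.

### Main Results

Under assumptions (A1)–(A3) of Section 2 we prove the following for order-preserving policies. Preemption is allowed only if sizes are known.

1. **The optimal tail (Theorem 1).** γ-FlowBoost attains the smallest prefactor, which is
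$$c^*=\frac{\gamma c_Z}{\lambda}\prod_{i=1}^d G_i .$$
Here $\lambda$ is the arrival rate and $c_Z$ is the prefactor of the workload. The factor $G_i$ comes from an optimal stopping problem that involves only flow $i$ and the number $\gamma$.
2. **A conservation law (Theorem 1).** A weighted geometric mean of the per-flow prefactors is bounded from below, and every point on the boundary is attained. This is a tail counterpart of Kleinrock's law for mean delays [13].
3. **The value of size information (Theorems 3 and 4).** In the M/G/1 queue, size information improves on type-based γ-Boost by at most a factor $d$, and this is sharp. In heavy traffic the relative gain over γ-CounterBoost is of order $(1-\lambda)^{2/3}$, with an explicit constant. The heavy traffic limit of [7] is therefore the best possible among order-preserving policies, even with exact sizes, arrival times and preemption.

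### Main Technical Contribution

The link between prefactors and batch scheduling with an exponential cost is due to [18], and the use of a Gittins index for this cost is due to [11]. Index rules for chains of jobs [9,14] and for non-Markovian bandits [15] are classical. Our Theorem 2 adapts Weber's prevailing charge argument [16], and the product in $c^*$ is related to Whittle's formula for bandits [17].

These results concern a fixed set of jobs or bandits, or independent arriving jobs. A flow is an infinite dependent chain that arrives over time, and conditioning on a busy period couples the flows. We avoid busy period batches altogether. The lower bound is a stationary inequality that involves a single instant. To evaluate it we use the law of the input seen from a very high workload. Under this law the flows are again independent, and the change of measure does not affect the scheduler's predictions. This gives the product form, and shows that an online policy attains the bound.

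### Paper Organization

Section 2 describes the model and Section 3 defines γ-FlowBoost and states the main theorem. Section 4 studies a single flow and Section 5 proves optimality. Sections 6 and 7 treat the M/G/1 queue, and Section 8 concludes.

## 2. System Model and Order-Preserving Policies

A unit speed server is fed by $d\ge2$ independent stationary flows. Flow $i$ has arrival rate $\lambda p_i>0$, where $\sum_ip_i=1$. We drop the index $i$ when discussing one flow.

A flow is driven by an unobserved irreducible Markov chain $J(t)$ on a finite set of phases. In phase $x$ jobs arrive at rate $a_x\ge0$. Such a job receives a *label* $\ell$ and a size $S>0$ from a joint distribution $F_x$. Independently, the next phase is drawn from row $x$ of a stochastic matrix $Q$. The generator of $J$ is $D+\mathrm{diag}(a)Q$, where $D$ holds the phase changes without an arrival.

The label takes values in a standard Borel space and is visible on arrival. Sizes are *known* if the label determines the size. A constant label models unknown sizes.

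We number the jobs of a flow so that their arrival times satisfy $\dots<A_0\le0<A_1<\dots$. Job $n$ arrives in phase $X_n$, and $S_{n:k}=S_n+\dots+S_k$, which is zero for $k<n$. We write $V(s,t]$ for the work that arrives in $(s,t]$, from one flow or from all flows as the context requires.

Let $\Lambda_i(\theta)$ be the Perron eigenvalue of $D+\mathrm{diag}(a_x\int e^{\theta s}dF_x)\,Q$ for flow $i$. Throughout we assume:

* **(A1) Light tails.** The load is below one, $\sum_i\Lambda_i(\gamma)=\gamma$ for some $\gamma>0$, and the sizes have a finite exponential moment of some order above $\gamma$.
* **(A2) Mixing.** $(Qe^{Dt})_{xy}>0$ for all $t>0$ and all phases with $a_x,a_y>0$.
* **(A3) Minimum mean size.** $E[S_n\mid X_n,\ell_n]\ge s_0$ for some $s_0>0$.

Assumption (A2) holds for Poisson, Markov modulated Poisson and phase-type renewal arrivals, and whenever $Q$ is positive. Assumption (A3) is automatic with finitely many labels. For known sizes it requires a positive minimum size.

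Put $q_i=\Lambda_i(\gamma)/\gamma$, so that $q_i\in(0,1)$ and $\sum_iq_i=1$. Let $\nu_i$ be the left Perron vector at $\gamma$, normalized to sum to one. A flow started with $J(0)\sim\nu$ satisfies
$$E_\nu\big[e^{\gamma V(0,t]};J(t)=y\big]=e^{q\gamma t}\nu(y).\tag{1}$$

Let $Z(t)$ be the stationary workload of a non-idling server. Then $Z(0)$ is the maximum of the time-reversed Markov additive process $V(-t,0]-t$. By the Cramér–Lundberg theorem for such processes [2, Section XIII.8], its tail given the initial phase is asymptotic to a constant times $e^{-\gamma t}$ times the right Perron vector of the reversed process. That vector is $\prod_i\nu_i(x_i)$ divided by the stationary probability of $x=(x_1,\dots,x_d)$. Hence, for some $c_Z>0$,
$$P[Z(0)>t,\ J_i(0)=x_i\text{ for all }i]\sim c_Z\prod_i\nu_i(x_i)\,e^{-\gamma t}.\tag{2}$$

For one flow, let $\mathcal I_n$ be the σ-field generated by all its arrival times and labels, past and future, and by the sizes $S_k$ with $k<n$.

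**Definition 1.** An *order-preserving policy* assigns disjoint service intervals $[B_n,C_n)$ of length $S_n$ to the jobs, jointly stationary with the input. In each flow we require that $B_n\ge\max(A_n,C_{n-1})$, and that $B_n$ and $S_n$ are conditionally independent given $\mathcal I_n$. If sizes are known, we also admit stationary preemptive schedules in which a job is served only after it has arrived and its predecessor has completed.

The independence condition holds whenever $B_n$ is a function of $\mathcal I_n$, the other flows and independent random numbers. A policy may therefore idle, randomize, learn from completed jobs, and know all future arrival times and labels.

Let $R$ be the response time of a typical job, and $R_i$ that of a typical job of flow $i$. The prefactors of a policy are
$$c=\limsup_{t\to\infty}e^{\gamma t}P[R>t],\qquad c_i=\limsup_{t\to\infty}e^{\gamma t}P[R_i>t].$$
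By stationarity, job averages can be computed over the jobs that arrive in a unit interval, or over the jobs for which any other shift-equivariant time stamp lies in a unit interval.

## 3. The γ-FlowBoost Policy: Definition and Results

Suppose that job $n$ is the next job of its flow and that jobs $j,\dots,j'$ have been observed, where $j\le n\le j'$. Let $h_k(x)$ be $a_x$ times the likelihood under $F_x$ of what is known about job $k$. This is $(\ell_k,S_k)$ for $k<n$ and $\ell_k$ for $k\ge n$. A *posterior* is a distribution of the phases $X_j,\dots,X_{j'}$ that is proportional to
$$\varphi(x_j)\prod_{k=j}^{j'}h_k(x_k)\prod_{k=j+1}^{j'}\big(Qe^{D(A_k-A_{k-1})}\big)_{x_{k-1}x_k}\ \psi(x_{j'}),\tag{3}$$
for some $\varphi,\psi\ge0$. These two vectors absorb all information from outside the range. Given the phases and labels, the sizes $S_n,\dots,S_{j'}$ are independent with distributions $F_{X_k}(\cdot\mid\ell_k)$.

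Fix $\beta=-\frac2\gamma\log(1-e^{-\gamma s_0/2})$. For $\theta\in[\gamma/2,\gamma]$, the *θ-boost* of job $n$ under a posterior is
$$b_n=\frac1\theta\log\ \sup_\tau\ \frac{E\big[\sum_{k=n}^{\tau}e^{\theta(S_{n:k}-(A_k-A_n))}\big]}{E\big[e^{\theta S_{n:\tau}}\big]-1}.\tag{4}$$
The supremum is over stopping rules $n\le\tau\le j'$ with $A_\tau\le A_n+\beta$, where the decision to include job $k$ may use $S_n,\dots,S_{k-1}$. The *key* of the job is its boosted arrival time $\kappa_n=A_n-b_n$.

**Definition 2.** *γ-FlowBoost* is non-preemptive and non-idling. Whenever it selects a job, it computes the γ-boost of the first waiting job of each flow. For this it uses the jobs of that flow that have arrived in the current busy period, with $\varphi=\psi=1$. It starts the job with the smallest key. With *offsets* $o_1,\dots,o_d\ge0$, the keys of flow $i$ are lowered by $o_i$.

The choice $\tau=n$ in (4) gives the boost of γ-Boost. For known sizes, (4) is the maximum of finitely many explicit ratios. As an example, let three jobs with $e^{\gamma S}=2,\ 1.1,\ 1.1$ arrive at practically the same time. The ratios are $2$, $4.2/1.2$ and $6.62/1.42$. The two small jobs thus raise $e^{\gamma b}$ of the large job from $2$ to about $4.66$.

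To state the optimal prefactor we define the *congested law* $P^*$ of a flow. Let $\mathcal F_L$ be generated by $J(-L)$ and the input after time $-L$. On $\mathcal F_L$, we obtain $P^*$ by starting the flow with $J(-L)\sim\nu$ and weighting by
$$e^{\gamma V(-L,0]-q\gamma L}.$$
By (1) these are consistent probability measures, so they define a law on the whole time axis. We also write $P^*$ for the product of these laws over the flows. If $\Phi^{(u)}$ denotes a functional $\Phi\ge0$ of one flow evaluated with the time origin moved to $u\ge0$, the definition gives
$$E^*\big[e^{\gamma V(0,u]}\Phi^{(u)}\big]=e^{q\gamma u}E^*[\Phi].\tag{5}$$

For one flow put $z_n=e^{\gamma S_{1:n}}$ and define
$$\Psi(n)=z_n+\sum_{k>n}e^{-\gamma A_k}z_k,\qquad G=(1-q)\inf_\tau E^*[\Psi(\tau)].\tag{6}$$
The infimum is over finite $\tau\ge0$ with $\{\tau\ge k\}\in\mathcal I_k$ for all $k\ge1$.

**Theorem 1.** *Assume (A1)–(A3) and let $c^*=(\gamma c_Z/\lambda)\prod_iG_i$.*

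*(a) Every order-preserving policy has $c\ge c^*$, and γ-FlowBoost has $P[R>t]\sim c^*e^{-\gamma t}$.*

*(b) Every order-preserving policy with finite $c_1,\dots,c_d$ satisfies*
$$\prod_{i=1}^d\Big(\frac{p_ic_i}{q_i}\Big)^{q_i}\ge c^*.\tag{7}$$
*Every positive vector that gives equality in (7) is attained by γ-FlowBoost with suitable offsets.*

## 4. The Charging Theorem

This section concerns one flow. Define
$$g_k(u)=1-e^{\theta S_k}\big(1-e^{\theta(u-A_k)}\big),\qquad U_n(u)=\sup_\tau E\Big[\sum_{k=n}^\tau e^{\theta S_{n:k-1}}g_k(u)\Big],$$
with the same stopping rules and expectation as in (4).

**Lemma 1.** *If $A_k\ge u+\beta$, then $g_k(u)$ has nonpositive mean given the phases, arrival times, labels and earlier sizes. Moreover, $U_n(u)$ has the sign of $u-\kappa_n$, and $0<b_n\le\beta$. For a fixed posterior, $b_n$ is continuous in $\theta$.*

*Proof.* By (A3) and Jensen's inequality, $e^{\theta S_k}$ has conditional mean at least $e^{\theta s_0}$. The choice of $\beta$ gives $1-e^{-\theta\beta}\ge e^{-\theta s_0}$. This proves the first claim.

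Let $N_\tau$ and $\Delta_\tau$ be the numerator and denominator in (4). Telescoping gives
$$U_n(u)=\sup_\tau\big(e^{\theta(u-A_n)}N_\tau-\Delta_\tau\big).$$
As $\Delta_\tau$ is bounded above and away from zero, the claim on the sign follows. We have $U_n(A_n)\ge g_n(A_n)=1$, and $U_n(A_n-\beta)\le0$ by the first claim. Hence $0<b_n\le\beta$. Finally, only finitely many jobs are involved, so (A1) makes $N_\tau$ and $\Delta_\tau$ Lipschitz in $\theta$, uniformly in $\tau$. ∎

The next lemma shows that remote observations hardly affect a boost. It uses the standard approach to filter stability through Hilbert's projective metric [3,4]. The *local key* $\kappa_n^L$ is the key computed from the jobs that arrive in $(-L,L]$, with $\varphi=\psi=1$.

**Lemma 2.** *The following hold almost surely under both $P$ and $P^*$.*

*(i) The limit $\kappa_n=\lim_{L\to\infty}\kappa_n^L$ exists for every job and is a shift-equivariant function of the flow.*

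*(ii) Fix $w>0$. There are variables $\eta_L\to0$, defined for $L>w+\beta$, that depend only on the arrival times in $(-L,L]$ and have the following property. If $A_n\in(0,w]$, then $\kappa_n$ is within $\eta_L$ of $\kappa_n^L$, and so is every key computed from a range that includes all jobs in $(-L,L]$.*

*(iii) For $n\ge1$, $\kappa_n$ is the key obtained from (4) with conditional expectations given $\mathcal I_n$.*

*Proof.* Let $n'$ be the last job with $A_{n'}\le A_n+\beta$. The marginal of (3) on $(x_n,\dots,x_{n'})$ depends on the other jobs only through a forward vector indexed by $x_n$ and a backward vector indexed by $x_{n'}$. These arise from $\varphi$ and $\psi$ by multiplying with nonnegative diagonal matrices and with the matrices $Qe^{Dt}$, restricted to the phases with $a_x>0$. The latter are positive by (A2).

None of these multiplications increases Hilbert's metric. By Birkhoff's theorem [4], a positive matrix has an image of finite diameter and is a strict contraction. Both properties hold uniformly for $t\in[1,2]$.

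Suppose that two posteriors share at least $r\ge1$ inter-arrival times in $[1,2]$ on each side of the jobs $n,\dots,n'$. Then their marginals agree up to a factor $\exp(O(\epsilon^r))$, for a constant $\epsilon<1$. Both $N_\tau$ and $\Delta_\tau$ are integrals of nonnegative functions against this marginal. The two keys therefore differ by $O(\epsilon^r)$, uniformly in $\theta$. For $r=0$ they differ by at most $\beta$.

Under $P$, ergodicity gives infinitely many such inter-arrival times in both directions. The same is true under $P^*$. Its future has the original dynamics. Its past, after weighting by the right Perron vector evaluated at $J(0)$, is a stationary exponentially tilted flow with the same possible transitions. This proves (i) and (ii).

For (iii), condition on the part of $\mathcal I_n$ that concerns $(-L,L]$. Under $P$ this gives a posterior of the form (3). It also does under $P^*$, because for $n\ge1$ the weight $e^{\gamma V(-L,0]}$ is a function of observed sizes. Now let $L\to\infty$ and use martingale convergence. ∎

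From here on $\kappa_n$ denotes this limit, and $U_n$ is computed given $\mathcal I_n$. For $u\le A_n$, Lemma 1 shows that extending the horizon beyond $A_n+\beta$ does not change $U_n(u)$. Backward induction over a finite horizon therefore gives
$$U_n(u)=E\big[g_n(u)+e^{\theta S_n}U_{n+1}(u)^+\ \big|\ \mathcal I_n\big],\qquad n\ge1,\ u\le A_n,\tag{8}$$
under both $P$ and $P^*$.

A job cannot be served before its predecessors, so its effective priority is its *level*
$$K_n=\max_{k\le n}\kappa_k\in[A_n-\beta,A_n).$$
Levels are nondecreasing in $n$, and $K_n$ is $\mathcal I_n$-measurable. The next theorem replaces the cost $e^{\theta(C_n-A_n)}$ of a job by a charge that depends only on its level and its service interval.

**Theorem 2 (Charging Theorem).** *Work under $P$ or $P^*$. Let $(B_n)_{n\ge1}$ satisfy $B_{n+1}\ge C_n:=B_n+S_n$, with $B_n$ and $S_n$ conditionally independent given $\mathcal I_n$. Then for $0\le v<v'<\infty$,*
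$$E\sum_{n:K_n\in(v,v']}e^{\theta(C_n-A_n)}\ \ge\ E\sum_{n:K_n\in(v,v']}e^{-\theta K_n}\big(e^{\theta C_n}-e^{\theta B_n}\big).$$
*Equality holds if $B_{n+1}=C_n$ whenever $K_{n+1}=K_n$.*

*Proof.* Let $1_n$ be the indicator of $K_n\in(v,v']$. It vanishes unless $0<A_n\le v'+\beta$. For $n\ge1$ put
$$H_n=1_ne^{-\theta K_n}U_n(K_n).$$
By Lemma 1, $H_n\ge0$, and $H_n=0$ if $K_n=\kappa_n$. In particular $H_1=0$, since $K_0<0$. We also have
$$1_ne^{-\theta K_n}U_{n+1}(K_n)^+=H_{n+1}.$$
Indeed, if $\kappa_{n+1}\le K_n$ then $K_{n+1}=K_n$, and otherwise both sides are zero.

Apply (8) at $u=K_n$ and multiply by $1_ne^{\theta(B_n-K_n)}$. The integrand in (8) is a function of $\mathcal I_n$ and $S_n$, so we may also condition on $B_n$. Writing $E'$ for expectation given the arrival times of the flow, we obtain
$$E'\big[1_ne^{\theta(C_n-A_n)}\big]+y'_{n+1}=E'\big[1_ne^{-\theta K_n}(e^{\theta C_n}-e^{\theta B_n})\big]+y_n,\tag{9}$$
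where $y_n=E'[e^{\theta B_n}H_n]$ and $y'_{n+1}=E'[e^{\theta C_n}H_{n+1}]\le y_{n+1}$.

All terms in (9) are nonnegative and vanish for large $n$. If the total conditional cost is infinite, the inequality is trivial. Otherwise all terms are finite by backward induction, and summing (9) over $n$ proves the inequality.

Under the condition for equality we have $y'_{n+1}=y_{n+1}$, because $H_{n+1}=0$ when $K_{n+1}>K_n$. If the total conditional charge is finite, then all terms are finite by forward induction from $y_1=0$, and (9) telescopes. If it is infinite, so is the cost. ∎

Let $Y(u)$ be the total size of the jobs $n\ge1$ with $K_n\le u$.

**Lemma 3.** *Let $\theta=\gamma$. Then $E^*e^{\gamma Y(u)}=Ge^{q\gamma u}$ for $u\ge0$. Moreover, for each real $u$, $P^*$-almost surely no key equals $u$.*

*Proof.* Put $G'=E^*e^{\gamma Y(0)}$, which is finite since $Y(0)\le V(0,\beta]$. As $Y(u)=V(0,u]+Y(0)^{(u)}$, equation (5) gives $E^*e^{\gamma Y(u)}=G'e^{q\gamma u}$. We must show that $G'=G$.

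We have $E^*\Psi(0)<\infty$ by (1) and $q<1$, and
$$\Psi(\tau)=\Psi(0)-\sum_{k=1}^\tau z_{k-1}g_k(0).$$
By Lemma 1, including jobs that arrive after time $\beta$ does not lower $E^*\Psi(\tau)$. For unbounded $\tau$ this follows by truncation, since $z_n$ increases and the sum in (6) is dominated by $\Psi(0)$. By (8) it is then optimal to include jobs as long as $U_k(0)\ge0$, that is, to include exactly the jobs with $K_k\le0$.

Theorem 2 with $B_n=S_{1:n-1}$, $v=0$ and $v'\to\infty$ shows that the optimal value is
$$G'+E^*\sum_{K_n>0}e^{-\gamma A_n}z_n=G'+\int_0^\infty e^{-\gamma u}\,d\big(G'e^{q\gamma u}\big)=\frac{G'}{1-q}.$$
Hence $G'=G$.

By (5), all time shifts of $P^*$ have the same null sets. If one number were a key with positive probability, every number would be. This is impossible, as each of the countably many keys has countably many atoms. ∎

## 5. Optimality of γ-FlowBoost

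Fix offsets $o_i\ge0$ and put
$$\bar o=\sum_iq_io_i,\qquad\beta^\circ=\beta+\max_io_i,\qquad w=1+2\beta^\circ .$$
We take $L>w+\beta^\circ$, and let $\eta_L$ be the largest of the bounds in Lemma 2(ii) over the flows.

Let $Z_L=Z(-L)+V(-L,0]-L$, so that $Z_L\le Z(0)$. Given the phases at time $-L$, the workload $Z(-L)$ is independent of $\mathcal F_L$. By (2), the left side of (2) is at most $c_0\prod_i\nu_i(x_i)e^{-\gamma t}$ for all real $t$ and some constant $c_0$. Let $\Phi\ge0$ and $W$ be $\mathcal F_L$-measurable with $E^*[\Phi e^{\gamma W}]<\infty$. Conditioning on $\mathcal F_L$ and using dominated convergence gives
$$e^{\gamma t}E[\Phi;Z_L+W>t]\le c_0E^*[\Phi e^{\gamma W}],\qquad\lim_{t\to\infty}e^{\gamma t}E[\Phi;Z_L+W>t]=c_ZE^*[\Phi e^{\gamma W}].\tag{10}$$

**Lemma 4.** *Every order-preserving policy satisfies*
$$\liminf_{\theta\uparrow\gamma}\ (1-\theta/\gamma)\sum_ip_ie^{\theta o_i}E[e^{\theta R_i}]\ \ge\ c^*e^{\gamma\bar o}.$$

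*Proof.* Use the levels for a parameter $\theta<\gamma$, and write $Y_i^\theta$ to show this dependence. For a preemptive policy put $B_n=C_n-S_n$. Theorem 2 then still applies, because sizes are known.

Place the charge of each job of flow $i$ at its level. This gives a stationary random measure, whose intensity is at most $\lambda p_iE[e^{\theta R_i}]$ by Theorem 2. Integrating $e^{\theta u}$ over $u\le o_i$ against this measure yields
$$E\sum_{n:K_n\le o_i}\big(e^{\theta C_n}-e^{\theta B_n}\big)\le\frac{e^{\theta o_i}}\theta\,\lambda p_iE[e^{\theta R_i}].$$

Each term on the left is at least the integral of $\theta e^{\theta t}$ over the times at which the job is served. Taken over all flows, the jobs in these sums include every arrival up to time $0$. They therefore receive at least $Z(0)+\sum_iY_i^\theta(o_i)$ units of service after time $0$. Since $e^{\theta t}$ increases, we get
$$\lambda\sum_ip_ie^{\theta o_i}E[e^{\theta R_i}]\ \ge\ \theta\Big(E\,e^{\theta(Z(0)+\sum_iY_i^\theta(o_i))}-1\Big).\tag{11}$$

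It remains to let $\theta\uparrow\gamma$. In each flow $i$, take jobs $1,2,\dots$ as long as $A_n\le w$ and $\kappa_n^L+\eta_L<o_i$. Let $W^{\theta,L}$ be the total size of the jobs taken. It is $\mathcal F_L$-measurable, and it is at most $\sum_iY^\theta_i(o_i)$ by Lemma 2. Continuity in $\theta$ gives $\liminf_{\theta\uparrow\gamma}W^{\theta,L}\ge W^{\gamma,L}$.

By (2), $(1-\theta/\gamma)E[e^{\theta Z(-L)};J(-L)=x]\to c_Z\prod_i\nu_i(x_i)$. Conditioning on these phases and using Fatou's lemma,
$$\liminf_{\theta\uparrow\gamma}\ (1-\theta/\gamma)\,E\,e^{\theta(Z_L+W^{\theta,L})}\ge c_ZE^*e^{\gamma W^{\gamma,L}}.$$
As $L\to\infty$, Lemmas 2 and 3 show that $W^{\gamma,L}\to\sum_iY_i^\gamma(o_i)$ almost surely under $P^*$. The flows are independent under $P^*$. So by Fatou's lemma and Lemma 3, the right side has lower limit at least $c_Ze^{\gamma\bar o}\prod_iG_i$. Together with (11) this proves the lemma. ∎

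**Lemma 5.** *Under γ-FlowBoost with offsets, $\lim_{t\to\infty}e^{\gamma t}p_iP[R_i>t]=q_i\,c^*e^{\gamma(\bar o-o_i)}$.*

*Proof.* Let $\theta=\gamma$. A superscript $\circ$ on a key or level means that the offset of its flow has been subtracted. Call a job $n$ of flow $i$ *tagged* if $K_n^\circ\in(0,1]$. Tagged jobs arrive in $(0,1+\beta^\circ]$. If $N(t)$ counts the tagged jobs with response time above $t$, then $\lambda p_iP[R_i>t]=E[N(t)]$.

*Step 1: a crude bound.* The key that the policy uses for a job arriving at time $A$ lies in $[A-\beta^\circ,A)$. Hence no job passes a job that arrived at least $\beta^\circ$ earlier. The response time of a tagged job is therefore at most $Z(0)+V(0,w]$.

*Step 2: the order of service.* Consider the local keys, with offsets subtracted, of the jobs that arrive in $(0,w]$. Let $\Omega_L\in\mathcal F_L$ be the event that each of them is more than $2\eta_L$ away from $0$, from $1$, and from those of the other flows. By Lemmas 2 and 3 and the independence of the flows, $P^*[\Omega_L]\to1$. On $\Omega_L$, moving each of these keys by at most $\eta_L$ changes no comparison with $0$, with $1$, or across flows.

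Suppose that $\Omega_L$ occurs and that $Z(-L)\ge2L$. By Step 1, the jobs that arrive in $(0,w]$ start at time $L$ or later, in the busy period that contains $-L$. Whenever one of them starts, the keys that the policy uses for jobs from $(0,w]$ are thus within $\eta_L$ of the local keys.

Let $k$ and $k'$ be jobs of different flows that arrive by time $w$, with $K_k^\circ<K^\circ_{k'}$ and $K^\circ_{k'}>0$. We claim that $k$ starts before $k'$. Choose $k''\le k'$ in the flow of $k'$ with $\kappa^\circ_{k''}=K^\circ_{k'}$. If $k$ is still waiting when $k''$ starts, consider the first waiting job in the flow of $k$. There are two cases.

* It arrived by time $0$. Then the policy gives it a negative key, and gives $k''$ a positive key.
* It arrived in $(0,w]$. Then its $\kappa^\circ$ is at most $K_k^\circ<\kappa^\circ_{k''}$, and the keys used by the policy compare in the same way.

In both cases the policy would not select $k''$, which proves the claim.

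Jobs that arrive after time $w$ have $K^\circ>1$ and, by Step 1, start after all tagged jobs. It follows that a tagged job $n$ completes at time $Z_L+\hat C_n$, where
$$\hat C_n=S_{1:n}+\sum_{j\ne i}Y_j(K_n^\circ+o_j).$$
On $\Omega_L$, the tagged jobs and their values $\hat C_n$ are determined by the local keys and the sizes, so they are $\mathcal F_L$-measurable.

*Step 3: the limit.* Let $N^L(t)$ be zero outside $\Omega_L$, and on $\Omega_L$ let it count the tagged jobs with $Z_L+\hat C_n-A_n>t$. Let $N_w$ be the number of arrivals in $(0,w]$. Since $Z(0)=Z_L$ when $Z(-L)\ge2L$, Steps 1 and 2 give
$$|N(t)-N^L(t)|\le N_w1_{\Omega_L^c}1\big(Z_L+V(0,w]>t\big)+N_w1\big(2L+V(-L,w]>t\big).$$
For fixed $L$ the last term has mean $o(e^{-\gamma t})$, because $E[N_we^{\gamma V(-L,w]}]<\infty$. By (10), the mean of the first term is at most $c_0e^{-\gamma t}E^*[N_we^{\gamma V(0,w]};\Omega_L^c]$, and this last expectation tends to zero as $L\to\infty$. Apply (10) job by job to $N^L(t)$, and let first $t$ and then $L$ tend to infinity. We obtain
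$$\lim_{t\to\infty}e^{\gamma t}E[N(t)]=c_Z\,E^*\sum_{n\text{ tagged}}e^{\gamma(\hat C_n-A_n)}.\tag{12}$$

*Step 4: evaluation.* The variable $\hat B_n=\hat C_n-S_n$ is a function of $\mathcal I_n$ and of the other flows, which are independent of flow $i$ under $P^*$. Also $\hat B_{n+1}\ge\hat C_n$, with equality if $K_{n+1}=K_n$. Theorem 2 thus holds with equality, and the expectation in (12) equals
$$e^{-\gamma o_i}\,E^*\int_{(0,1]}e^{-\gamma u}\prod_{j\ne i}e^{\gamma Y_j(u+o_j)}\ d\,e^{\gamma Y_i(u+o_i)}.$$
By independence and Lemma 3 this is
$$e^{-\gamma o_i}\int_0^1e^{-\gamma u}\,q_i\gamma\prod_jG_je^{q_j\gamma(u+o_j)}\,du=q_i\gamma\,e^{\gamma(\bar o-o_i)}\prod_jG_j .$$
Multiplying by $c_Z/\lambda$ completes the proof. ∎

*Proof of Theorem 1.* Integrating the tail gives $\limsup_{\theta\uparrow\gamma}(1-\theta/\gamma)E[e^{\theta R}]\le c$, and likewise for each flow. Part (a) is therefore Lemmas 4 and 5 with zero offsets.

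For (b), Lemma 4 gives $\sum_ip_ie^{\gamma o_i}c_i\ge c^*e^{\gamma\bar o}$ for all offsets. Letting one offset grow shows that each $c_i$ is positive. Choosing $e^{\gamma o_i}$ proportional to $q_i/(p_ic_i)$ then gives (7). If a vector gives equality in (7), Lemma 5 shows that the same choice of offsets attains it. ∎

## 6. The Value of Size Information

From now on each flow has one phase. This is the M/G/1 queue with $d$ types of [7], where jobs may in addition carry labels, for instance their exact sizes. Let $m_i=E[e^{\gamma S_i}]$, where $S_i$ is the size of a type-$i$ job. Put $\alpha_i=\lambda p_i/\gamma$, so that $q_i=\alpha_i(m_i-1)$. Type-based γ-Boost uses the boosts $\bar b_i$ given by
$$e^{\gamma\bar b_i}=\frac{m_i}{m_i-1}=\frac{\alpha_i+q_i}{q_i}.$$

Without labels, each ratio in (4) is a weighted average of the numbers $e^{\gamma(\bar b-(A_k-A_n))}$. So $\tau=n$ is optimal and γ-FlowBoost is type-based γ-Boost. As $Y(0)=V(0,\bar b]$, Theorem 1 and Lemma 3 recover the prefactor found in [18]:
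$$c_{\rm Boost}=\frac{\gamma c_Z}\lambda\prod_ie^{q_i\gamma\bar b_i}.\tag{13}$$
For later use we note that
$$E\sum_{k\ge1}e^{-\gamma A_k}z_k=\int_0^\infty\lambda pm\,e^{-(1-q)\gamma t}dt=\frac{\alpha+q}{1-q}.\tag{14}$$

**Theorem 3.** *In the M/G/1 queue with $d$ types, under (A1) and (A3),*
$$1\ \le\ \frac{c_{\rm Boost}}{c^*}\ \le\ \prod_{i=1}^dq_i^{-q_i}\ \le\ d.$$
*For every positive probability vector $q$, the bound $\prod_iq_i^{-q_i}$ is approached by queues with two known job sizes per type.*

*Proof.* The first inequality holds because type-based γ-Boost is order-preserving. The last is the usual entropy bound. For the middle one it suffices, by (13), to show that $G\ge(\alpha+q)^q$ for each flow.

Writing $z_k$ as one plus the sum of its increments gives, for every $n\ge0$,
$$\Psi(n)\ge1+\sum_{j\ge1}(z_j-z_{j-1})\min\Big(1,\sum_{k\ge j}e^{-\gamma A_k}\Big).$$
Let $\Xi=1+\sum_{k\ge1}e^{-\gamma A_k}$. The inner sum above is $e^{-\gamma A_j}$ times a copy of $\Xi$ that is independent of the first $j$ jobs. Hence
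$$\frac G{1-q}\ge1+\int_0^\infty qe^{qs}\,E\min(1,e^{-s}\Xi)\,ds=\frac{E[\Xi^q]}{1-q}.$$

For $s\ge0$ we have $e^{-s}\le1/(1+s)$, or equivalently $(1-e^{-s})/s\ge1/(1+s)$. Therefore
$$E[e^{-s\Xi}]=e^{-s}\exp\Big(-\alpha\int_0^s\frac{1-e^{-y}}y\,dy\Big)\le(1+s)^{-(\alpha+1)}.$$
The right side is the transform of a Gamma variable with shape $\alpha+1$. Since $y^q$ is a positive mixture of the functions $1-e^{-sy}$, we get
$$G\ge E[\Xi^q]\ge\frac{\Gamma(\alpha+1+q)}{\Gamma(\alpha+1)}\ge(\alpha+q)^q.$$
The last step uses log-convexity in the form $\Gamma(\alpha+1)\le\Gamma(\alpha+q)^q\,\Gamma(\alpha+q+1)^{1-q}$.

For sharpness take $\gamma=1$ and give each flow a large arrival rate $\alpha$. Large jobs of size $s$ arrive at rate $r=1/\alpha$, and all other jobs have size $\varepsilon$. Choose the sizes so that
$$(\alpha-r)(e^\varepsilon-1)=\delta:=\alpha^{-2},\qquad r(e^s-1)=q-\delta .$$
The flow then has the prescribed $q$, and the total load is below one by strict convexity of $\sum_i\Lambda_i$. Let $\tau$ stop just before the first large job that arrives after time $\log\alpha$. Conditioning on the arrival time of that job and using (14),
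$$E[\Psi(\tau)]=\alpha^q\Big(\frac r{r-\delta}+\frac{re^s}{\alpha(1+r-\delta)}\cdot\frac{1+\alpha}{1-q}\Big)\sim\frac{\alpha^q}{1-q}\qquad(\alpha\to\infty).$$
Thus $G\le\alpha^q(1+o(1))$, while $e^{q\bar b}\sim(\alpha/q)^q$. ∎

If the types are statistically identical, type-based γ-Boost and γ-CounterBoost both reduce to FCFS. The construction above, with $q_i=1/d$, shows that γ-FlowBoost can still beat them by a factor arbitrarily close to $d$.

## 7. Heavy Traffic

Fix the $p_i$ and the distributions of labels and sizes. As in [7], let the overall size $S$ have mean one and be of class I, meaning that $E[e^{\theta S}]$ is finite for small $\theta>0$ and tends to infinity at its abscissa of convergence. The load is then $\lambda$, and $\gamma\sim2(1-\lambda)/E[S^2]$ as $\lambda\uparrow1$. Put
$$\mu_i=E[S_i],\qquad\sigma_i^2=\mathrm{Var}\big(E[S_i\mid\ell]\big).$$
For a two-sided standard Brownian motion $\mathcal B$, $a\ge0$ and $b>0$, we have by [8] and [12, (1.8) and (2.5)]
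$$E\max_{s\in\mathbb R}\big(a\mathcal B(s)-bs^2/2\big)=\chi\,(a^4/b)^{1/3},\qquad\chi=0.996193\ldots\tag{15}$$

**Theorem 4.** *In the M/G/1 queue with $d$ types, class I sizes and (A3), as $\lambda\uparrow1$,*
$$\frac{c^*}{c_{\rm CounterBoost}}=1-\chi\,\gamma^{2/3}\sum_{i=1}^d(1-p_i\mu_i)\Big(\frac{p_i\sigma_i^4}{\mu_i}\Big)^{1/3}+o(\gamma^{2/3}).$$
*The same expansion holds for $c^*/c_{\rm Boost}$.*

The exponent has a simple explanation. Boosting $n$ consecutive jobs by a further $n$ positions gains about $\gamma\sqrt n$ if they happen to be small, and costs about $\gamma^2n^2$. These balance at $n=\gamma^{-2/3}$, which is the length of the useful context.

*Proof.* We first expand $G/e^{q\gamma\bar b}$ for one flow.

*Step 1: reduction to a maximum.* Let $\hat m_k=E[e^{\gamma S_k}\mid\ell_k]$ and $\hat z_n=\hat m_1\cdots\hat m_n$. Let $\hat\Psi$ be $\Psi$ with $\hat z$ in place of $z$. With one phase, the keys depend only on arrival times and labels, and hence so does the optimal rule in (6). Conversely, every $\tau$ that depends only on these is admissible, and has $E\Psi(\tau)=E\hat\Psi(\tau)$. Therefore $G=(1-q)E\min_n\hat\Psi(n)$.

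Let $n_0$ be the number of arrivals in $(0,\bar b]$. By (14), $E\hat\Psi(n_0)=e^{q\gamma\bar b}/(1-q)$. Let $\tilde P$ have density $\hat z_{n_0}e^{-q\gamma\bar b}$. Under $\tilde P$, the arrivals in $(0,\bar b]$ are Poisson with rate $\lambda pm$, and their label distribution is weighted by $\hat m_k/m$. The later input is independent of them and unchanged.

Put $t_k=|A_k-\bar b|$, and use the sign $+$ for arrivals after $\bar b$ and $-$ for arrivals in $(0,\bar b]$. Define
$$\xi_k^+=1-\hat m_k+\hat m_k(1-1/m)e^{-\gamma t_k},\qquad\xi_k^-=1-1/\hat m_k-(1-1/m)e^{\gamma t_k},$$
$$\Pi^\pm(t)=\prod_{t_k\le t}\hat m_k^{\pm1},\qquad W^\pm(t)=\sum_{t_k\le t}\Pi^\pm(t_k-)\,\xi_k^\pm .$$
Since $\hat\Psi(k-1)-\hat\Psi(k)=\hat z_{k-1}(1-\hat m_k+\hat m_ke^{-\gamma A_k})$, the values taken by $W^\pm$ are exactly the numbers $(\hat\Psi(n_0)-\hat\Psi(n))/\hat z_{n_0}$. Hence
$$1-Ge^{-q\gamma\bar b}=(1-q)\,\tilde E\max\big(\sup W^+,\sup W^-\big).\tag{16}$$
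The processes $W^+$ and $W^-$ are independent. Each is a compensated Poisson integral plus a drift, with respective drift rates
$$-q\gamma\,\Pi^+(t)(1-e^{-\gamma t})\qquad\text{and}\qquad-q\gamma\,\Pi^-(t)(e^{\gamma t}-1),\tag{17}$$
the latter for $t\le\bar b$.

*Step 2: times of order $\gamma^{-2/3}$.* Fix $r\ge1$ and put $T=r\gamma^{-2/3}$. For small $\gamma$ we have $T<\bar b$ and $\gamma T\le1$. Let $\hat s_k=E[S_k\mid\ell_k]$. As $\gamma\to0$ we have $q\to p\mu$, and $(\hat m_k-1)/\gamma\to\hat s_k$ in all moments. Every fixed moment of $\Pi^\pm(t)$ equals $\exp(O(\gamma t))$. So uniformly for times up to $T$, both $\Pi^\pm-1$ and $\xi_k^\pm/\gamma\mp(\mu-\hat s_k)$ tend to zero in $L^4$.

Consider $\gamma^{-2/3}W^\pm(s\gamma^{-2/3})$ for $s\in[0,r]$. By (17), its drift converges uniformly to $-p\mu s^2/2$ in $L^2$. By Doob's inequality, its martingale part differs by $o(1)$ in $L^2$ from the compensated sum of the terms $\pm\gamma^{1/3}(\mu-\hat s_k)$. By Donsker's theorem for triangular arrays, this sum converges to $\sqrt p\,\sigma\mathcal B(s)$. The suprema are bounded in $L^2$, so
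$$\gamma^{-2/3}\,\tilde E\max_\pm\sup_{t\le T}W^\pm(t)\ \longrightarrow\ E\max_{|s|\le r}\big(\sqrt p\,\sigma\mathcal B(s)-p\mu s^2/2\big).\tag{18}$$

*Step 3: later times.* We show that for small $\gamma$, with a constant that does not depend on $r$,
$$\tilde E\sup_{t\ge T}\big(W^\pm(t)-W^\pm(T)\big)=O(1/T)=O(\gamma^{2/3}/r).\tag{19}$$

For $W^-$, replacing $t_k$ by $T$ in $\xi_k^-$ increases each term. The weights $\Pi^-$ decrease and are at most one. Summation by parts thus bounds the supremum by that of the unweighted sums of the increased terms.

For $W^+$, we have $\hat m_k\ge e^{\gamma s_0}$ by (A3). So $\xi_k^+\le0$ once $\gamma t_k$ exceeds a fixed constant, and we may stop there. Up to that time $\Pi^+\ge1$ has a bounded fourth moment.

In both cases the supremum is at most $\sup_{t\ge0}(M(t)-\delta t)$, where $\delta=q\gamma^2T/2$. Here $M$ is a compensated Poisson integral with bounded rate, whose integrand has fourth moment $O(\gamma^4)$. Kunita's inequality [1, Theorem 4.4.23] bounds the fourth moment of its running maximum by a constant times the expected square of its predictable variation plus the expected sum of the fourth powers of its jumps. This gives
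$$\tilde E\sup_{s\le t}M(s)^4=O(\gamma^4t^2),\qquad t\ge1.$$
Let $t_0=\gamma^2/\delta^2$, which exceeds one for small $\gamma$. Split time at the points $2^jt_0$ and use $(y-a)^+\le y^4/a^3$. We get
$$\tilde E\sup_t\big(M(t)-\delta t\big)\le O(\gamma\sqrt{t_0})+\sum_{j\ge0}\frac{O(\gamma^4(2^jt_0)^2)}{(\delta2^jt_0)^3}=O(\gamma^2/\delta),$$
which is (19).

Now let $\gamma\to0$ and then $r\to\infty$. By (15), (16), (18) and (19),
$$Ge^{-q\gamma\bar b}=1-\chi(1-p\mu)(p\sigma^4/\mu)^{1/3}\gamma^{2/3}+o(\gamma^{2/3}).$$
Multiplying over the flows and using (13) proves the expansion of $c^*/c_{\rm Boost}$.

*Step 4: counters instead of arrival times.* Order the types so that $\bar b_1\ge\dots\ge\bar b_d$. Put $\bar m=1+\gamma/\lambda$, $T_j=1+(\bar m-1)\sum_{k<j}q_k$, and $N(i,j)=\lfloor\gamma(\bar b_i-\bar b_j)/\log\bar m\rfloor$ for $i\le j$. By [7, Theorem 1], $c_{\rm CounterBoost}=c_Z\sum_ip_im_i\pi_i$, where
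$$\pi_i=\prod_{j=2}^iT_j^{N(j-1,i)-N(j,i)}\prod_{j=i+1}^d(T_j/\bar m)^{N(i,j)-N(i,j-1)}.$$
Here $\log T_j=(\sum_{k<j}q_k)\log\bar m+O(\gamma^2)$. The $j$-th exponent is $\gamma(\bar b_{j-1}-\bar b_j)/\log\bar m+O(1)$, which is $O(1/\gamma)$. Summation by parts gives
$$\log\pi_i=\gamma\Big(\sum_kq_k\bar b_k-\bar b_i\Big)+O(\gamma).$$
Since $\sum_ip_im_ie^{-\gamma\bar b_i}=\gamma/\lambda$, comparison with (13) yields $c_{\rm CounterBoost}=c_{\rm Boost}(1+O(\gamma))$. ∎

Combined with [7, Theorem 5], this shows that $c^*/c_{\rm FCFS}\to\prod_i\mu_i^{-p_i\mu_i}$ for all labels that satisfy (A3). The three sources of information thus act on different scales in heavy traffic. Types with different means are worth a constant factor, sizes within a type are worth order $(1-\lambda)^{2/3}$, and adding arrival times to the types is worth $O(1-\lambda)$.

## 8. Conclusion

For independent Markovian flows that satisfy (A1)–(A3) and must be served in order, the optimal prefactor is a product over the flows. It is attained by a boost policy whose boosts depend on context. In the M/G/1 queue the gain from size information can approach the number of flows, but it vanishes in heavy traffic, where γ-CounterBoost is asymptotically optimal among order-preserving policies.

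The results do not cover preemption with unknown sizes, labels that announce arbitrarily small jobs, or dependence between flows. Another open case is a number of flows that grows with the load. For $d$ identical flows the gain in Theorem 4 is $\chi(1-1/d)(d\sigma^2\gamma)^{2/3}$ to first order. This suggests that order $1/(1-\lambda)$ flows are needed before sizes are worth a constant factor, but we have proved the expansion only for fixed $d$.
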